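# Rigidity of the Implicit Riemannian Trust-Region: Rayleigh Quotients and Rank-One Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Riemannian trust-region eigensolver depends on the identity $\rho=1/(1+\|s\|^2)$ for the ratio of actual to predicted change in the Rayleigh quotient. This paper asks which other problems behave in this way. Take a nonconstant analytic cost on a compact connected analytic Riemannian manifold of dimension at least two, and a retraction that follows geodesics for a distance determined by the step length. We prove that if the ratio for the Newton model is merely bounded below over all short steps, then the identity holds for short steps, after scaling the metric. Moreover, the cost lifts to a real, complex, quaternionic or octonionic Rayleigh quotient, or to an affine function on a sphere.

The main step extends theorems of Obata, Tanno and Gallot. A complete connected manifold of dimension at least two carrying a nonconstant smooth function with $u'''+4u'=0$ along all unit-speed geodesics is covered by a compact rank-one symmetric space. We also prove that, for block sizes $2\le p\le n-2$, no retraction chosen independently of the matrix gives a ratio independent of the matrix.

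## 1 Introduction

Let $A$ and $B$ be real symmetric matrices of order $n$, where $B$ is positive definite. The leftmost eigenvectors of the pencil $(A,B)$ minimize $f(y)=y^TAy/y^TBy$. Suppose that $y^TBy=1$ and $y^TBs=0$, and let $m_y$ be the second-order Taylor polynomial of $s\mapsto f(y+s)$. Baker, Absil and Gallivan [1] observed that

$$\rho_y(s)=\frac{f(y)-f(y+s)}{m_y(0)-m_y(s)}=\frac1{1+s^TBs}. \tag{1}$$

The quality of a step is therefore known before the cost is evaluated. Their Implicit Riemannian Trust-Region (IRTR) method uses this fact to remove the rejected steps and radius updates of the Riemannian trust-region method [2].

Two questions are left open in [1]: which other objective functions allow such a treatment, and whether (1) has an analogue for blocks of $p>1$ vectors. The authors doubt that either extension is generally available. They later formulated IRTR for general costs [3], where its efficiency depends on having a cheap way to evaluate $\rho$.

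We answer the first question for analytic problems on compact manifolds of dimension at least two with a radial retraction, a class that includes the exponential map and the retraction in (1). For a nonconstant cost there are only two possibilities (Theorem 11). Either $\rho$ is unbounded below however short the steps are required to be, or the problem is a Hermitian eigenproblem or a linear problem on a sphere, up to a covering, and (1) holds for short steps. We treat all second-order retractions for linear costs on compact submanifolds (Theorem 12). The block question has a negative answer for every retraction independent of $A$, when $2\le p\le n-2$ (Theorem 13).

Theorems 11 and 12 rest on a geometric result. Along a unit-speed geodesic, a Rayleigh quotient satisfies

$$u'''+4u'=0. \tag{2}$$

We show that a single nonconstant function with this property determines the universal cover of a complete manifold (Theorem 6).

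Several characterizations of this kind are classical. Obata [4] characterized the sphere by the equation $\operatorname{Hess}f=-cfg$. Tanno [5] and Gallot [6] did so by prescribing the whole third covariant derivative of $f$. Tanno also treated complex projective space among Kähler manifolds; see also Blair [7]. After scaling, each of these equations implies (2). Equation (2) constrains only the symmetric part of the third derivative and presupposes no complex or other structure, so it covers all the compact rank-one spaces together.

Ranjan and Santhanam [8] characterize the same spaces under a different hypothesis, which prescribes the eigenvalues of the Hessian. Little [9] and Sakamoto [10] classify submanifolds with planar geodesics, which covers the case where solutions of (2) are the coordinates of an isometric immersion. We know of no earlier classification from one solution of (2) alone.

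Our proof borrows two ideas. The use of two submanifolds at distance $\pi/2$ comes from the diameter rigidity theorem of Gromoll and Grove [11]. That theorem assumes a lower curvature bound, whose role is taken here by two commuting Hamiltonian flows. The squaring of a function by means of its gradient appears, for quadratic polynomials on foliated spheres, in Mendes and Radeschi [14]. We also use the classification of Riemannian submersions of spheres [12, 13].

Section 2 fixes the setting. Section 3 derives (2) from a bound on $\rho$, and Section 4 classifies the solutions of (2). Section 5 considers other retractions and the block problem. Section 6 gives examples on the role of the hypotheses.

## 2 Performance Ratio of the Newton Model

Manifolds have no boundary, and geodesics have unit speed. A retraction on a Riemannian manifold $M$ is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. For a cost $f$, put $\hat f_x=f\circ R_x$. The Newton model $m_x$ is the second-order Taylor polynomial of $\hat f_x$ at $0$. The ratio

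$$\rho_x(s)=\frac{\hat f_x(0)-\hat f_x(s)}{m_x(0)-m_x(s)}$$

is defined whenever its denominator is nonzero, whatever its sign. It is the same for $f$ and $-f$.

**Definition 1** *Radial Retraction*
A retraction is radial if there is a smooth odd function $\tau$, with $\tau'(0)=1$, such that $R_x(rv)=\exp_x(\tau(r)v)$ for all unit vectors $v$ and all real $r$.

For such a retraction, write $u(t)=f(\exp_x tv)$. Then

$$\hat f_x(rv)=u(\tau(r)),\qquad m_x(rv)=u(0)+u'(0)r+\tfrac12u''(0)r^2 .$$

The retraction in (1) is radial for the metric defined by $B$, with $\tau=\arctan$.

**Definition 2** *Rayleigh Pair*
A Rayleigh pair is one of the following manifolds, of dimension at least two, with a function of the stated form.

| Manifold | Function |
|---|---|
| sphere of radius $1$ | $x^TAx$, with $A$ real symmetric |
| $\mathbb{CP}^d$ or $\mathbb{HP}^d$ | $x^*Ax/x^*x$, with $A$ Hermitian |
| $\mathbb{OP}^2$ | $\operatorname{Re}\operatorname{trace}(AP)$, with $A$ an octonionic Hermitian $3\times3$ matrix |
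| sphere of radius $1/2$ | an affine function |

The projective spaces carry their standard metrics of diameter $\pi/2$. The points $P$ of $\mathbb{OP}^2$ are the Hermitian idempotents of trace one.

These are the simply connected compact rank-one symmetric spaces [15]. The corresponding minimization problems are the extreme eigenvalue problems of the simple Euclidean Jordan algebras [16].

Every Rayleigh pair satisfies (2). In the first two rows, geodesics are represented by $x\cos t+v\sin t$. In the third, an automorphism moves any geodesic into $\mathbb{RP}^2$. In the last, geodesics are circles of period $\pi$.

Conversely, (2) gives

$$u(t)-u(0)=u'(0)\sin t\cos t+\tfrac12u''(0)\sin^2t=\frac{u'(0)r+\frac12u''(0)r^2}{1+r^2},\qquad r=\tan t. \tag{3}$$

Thus (2) and $\tau=\arctan$ together imply $\rho_x(s)=1/(1+\|s\|^2)$.

## 3 From the Ratio to an Equation on Geodesics

Throughout this section, $M$ is a compact connected real-analytic Riemannian manifold of dimension at least two, $f$ is analytic and nonconstant, and $R$ is radial. We assume that, for some $\Delta>0$, the ratio $\rho_x(s)$ is bounded below over all $x$ and all $\|s\|<\Delta$ where it is defined.

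Let $u$ be the restriction of $f$ to a geodesic, and set

$$z=u'/u'',\qquad \sigma(t)=t-\tau(2z(t)).$$

If $u'(t)u''(t)\ne0$, the predicted change $u'(t)r+\frac12u''(t)r^2$ changes sign at $r=-2z(t)$. Unless the actual change also vanishes there, $\rho$ tends to $-\infty$ on one side. Hence

$$u(\sigma(t))=u(t)\quad\text{whenever } 0<|2z(t)|<\Delta. \tag{4}$$

**Lemma 3** *Reflection*
If $u$ is nonconstant and $u'(t_0)=0$, then $u''(t_0)\ne0$, the function $u$ is even about $t_0$, and $\tau(2z(t))=2(t-t_0)$ near $t_0$.

*Proof.* Take $t_0=0$, and let $\mu\ge2$ be the order of vanishing of $u-u(0)$. Then $z$ extends analytically across $0$, with $z(t)=t/(\mu-1)+O(t^2)$. Therefore $\sigma'(0)=(\mu-3)/(\mu-1)$. Equation (4) requires $\sigma'(0)^\mu=1$, so $\mu=2$ and $\sigma'(0)=-1$.

Near $0$, the function $u$ takes each value at most once on each side. It follows that $\sigma(\sigma(t))=t$, which means that $z(\sigma(t))=-z(t)$. Differentiate (4), and then divide by this last identity. For small $t\neq0$ we obtain

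$$u'(\sigma)\sigma'=u'(t),\qquad u''(\sigma)\sigma'=-u''(t).$$

By the second equation, $u'(\sigma(t))+u'(t)$ is constant, and its value at $0$ is zero. The first equation then gives $\sigma'=-1$. Thus $\sigma(t)=-t$ near $0$. Evenness extends to the whole line by analyticity. □

**Lemma 4** *Common Profile*
There are a nonconstant even analytic function $U$ and a number $\ell>0$ with

$$U'\ne0\text{ on }(0,\ell),\qquad U'(t+\ell)=-U'(t),$$

such that the restriction of $f$ to every geodesic has the form $a+bU(t-t_0)$.

*Proof.* Choose a geodesic that starts at a maximizer of $f$ and on which $f$ is not constant. Let $U$ be the restriction of $f$ to it. By Lemma 3, the quotient $u''/u'$ near a critical point $t_0$ depends only on $t-t_0$. By analyticity, every restriction that has a critical point $t_0$ is therefore of the form $a+bU(t-t_0)$.

The critical point $0$ of $U$ is nondegenerate. It persists, within $(-1,1)$, for all initial velocities in an open subset $\mathcal O$ of the unit tangent bundle. By Poincaré recurrence, some geodesic starting in $\mathcal O$ returns to $\mathcal O$ at arbitrarily large times. Hence $U$ has more than one critical point. Let $\ell$ be the least positive one.

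Then $U(t+\ell)=a+bU(t)$. Consecutive nondegenerate critical points have opposite types, so $b<0$. Comparing the lengths of the ranges gives $b=-1$.

The identity $u'(\ell)=-u'(0)$ now holds on $\mathcal O$. It is analytic in the initial velocity, and the unit tangent bundle is connected, so it holds everywhere. Thus every restriction has a critical point in $[0,\ell]$. □

So far the profile $U$ has not been determined. It is fixed by the polynomial dependence of the derivatives of $u$ on the initial velocity.

**Theorem 5** *Geodesic Equation*
Under the assumptions of this section, the metric can be scaled by a constant so that (2) holds on every geodesic and $\tau=\arctan$ near $0$.

*Proof.* We first find a point $x$ and a unit vector $w$ with

$$df_x\ne0,\qquad df_x(w)=0,\qquad h:=\operatorname{Hess}f(w,w)\ne0. \tag{5}$$

Suppose there are none. By Lemma 3, $f$ is then constant on every geodesic tangent to a level set at a regular point. Fix such a geodesic $\gamma$, and vary it through geodesics of the same kind, moving the initial point transversally to the level sets. The derivative of $f$ along the variation field is a nonzero constant, so $df\ne0$ everywhere on $\gamma$.

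A nearby geodesic with $u'(0)\ne0$ therefore passes only through regular points during $[0,\ell]$. By Lemmas 3 and 4, its restriction has a nondegenerate critical point in that interval. This produces (5), a contradiction.

The function $U'/U''$ is odd, with derivative $1$ at $0$, and $U'''/U'$ is even. There is thus an even analytic function $\Psi$, defined near $0$, with

$$-U'''/U'=\Psi(U'/U'').$$

Let $\kappa=\|\nabla f(x)\|$, and consider the geodesic from $x$ with velocity $w\cos\vartheta+\kappa^{-1}\nabla f(x)\sin\vartheta$. Its derivatives at $t=0$ have the form

$$u'=\kappa\sin\vartheta,\qquad u''=h+h_1\sin\vartheta\cos\vartheta+h_2\sin^2\vartheta,$$

$$u'''=-u'\,(c+q_1\sin\vartheta\cos\vartheta+q_2\sin^2\vartheta).$$

The last formula holds because $u'''$ is a cubic form in $(\cos\vartheta,\sin\vartheta)$ that vanishes at $\vartheta=0$, by Lemma 3. For small $\vartheta$, the restriction has a critical point near $0$. Writing $z(\vartheta)=u'/u''$, we conclude that

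$$\Psi(z(\vartheta))=c+q_1\sin\vartheta\cos\vartheta+q_2\sin^2\vartheta .$$

Since $\Psi$ is even, $q_1=0$.

Suppose that $q_2\ne0$. Then $\Psi''(0)\neq0$, and $\Psi(z(-\vartheta))=\Psi(z(\vartheta))$ forces $z(-\vartheta)=-z(\vartheta)$. Hence $h_1=0$. Eliminating $\vartheta$ gives $(h+h_2y)^2z^2=\kappa^2y$ for all small $z$, where $y=(\Psi(z)-c)/q_2$. Substituting $z=U'/U''$ yields

$$(h+h_2y)^2\,U'^2=\kappa^2y\,U''^2,\qquad y=-\frac{U'''/U'+c}{q_2}. \tag{6}$$

By analyticity, (6) holds on all of $(0,\ell)$.

About the point $\ell/2$, the functions $U'$ and $y$ are even and $U''$ is odd. In particular, (6) gives $h+h_2y(\ell/2)=0$, so $y(\ell/2)\neq0$. The right side of (6) therefore vanishes at $\ell/2$ to an order that is twice an odd number. The left side vanishes identically or to an order that is twice an even number. This is a contradiction.

Thus $q_2=0$, and $U'''=-cU'$. Since $U$ is bounded and nonconstant, $c>0$. Scale the metric so that $c=4$. Then $U'/U''=\frac12\tan2t$, and Lemma 3 gives $\tau(\tan 2t)=2t$ for small $t$. □

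## 4 Analysis of the Geodesic Equation

The next theorem needs neither analyticity nor compactness.

**Theorem 6** *Rigidity*
Let $M$ be a complete connected smooth Riemannian manifold of dimension at least two. Suppose that a nonconstant smooth function $f$ satisfies (2) along every geodesic. Then the universal cover of $M$, with the lift of $f$, is a Rayleigh pair.

The proof occupies Sections 4.1 to 4.4. We first replace $f$ by a function that behaves like the Rayleigh quotient of a projector. We then compute the metric between the extreme sets of that function.

### 4.1 Reduction to a Projector

Let $V$ be the space of smooth functions satisfying (2) along all geodesics. By (3) and completeness, a member of $V$ is determined by its 2-jet at one point $x$. Hence $V$ has finite dimension. By periodicity, each member takes all its values on the closed ball of radius $\pi$ about $x$, and so attains its extrema.

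On $T^*M$, let $H=\frac12\|\xi\|^2$, and let $D=\{\cdot,H\}$ be differentiation along the geodesic flow. By homogeneity, $f\in V$ if and only if

$$D^3f+8H\,Df=0. \tag{7}$$

**Lemma 7** *Existence of a Projector*
There is $e\in V$ with range $[0,1]$ and $\|\nabla e\|^2=4e(1-e)$.

*Proof.* Define $\mathcal S(f)=f^2+\frac14\|\nabla f\|^2$. For a Rayleigh quotient, this operation replaces $A$ by $A^2$.

We show that $\mathcal S$ maps $V$ into itself. Write $f_j=D^jf$ and $G=\|\nabla f\|^2=\{f_0,f_1\}$. Since $D$ is a derivation of the Poisson bracket,

$$DG=\{f_0,f_2\},\qquad D^3G=2\{f_1,f_3\}+\{f_0,f_4\}.$$

Substituting $f_3=-8Hf_1$ and $f_4=-8Hf_2$ gives

$$(D^3+8HD)G=-24f_1f_2 .$$

The product rule gives $(D^3+8HD)f^2=6f_1f_2$. Hence $\mathcal S(f)\in V$.

Normalize $f$ to have range $[0,1]$. Follow the geodesic from $x$ in the direction of $\nabla f(x)$, or in any direction if the gradient vanishes. Along it, $f$ is a quadratic form in $(\cos t,\sin t)$. The matrix $C$ of this form has first row $(f(x),\frac12\|\nabla f(x)\|)$ and satisfies $0\preceq C\preceq I$. The first diagonal entry of $C^2\preceq C$ shows that

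$$f^2\le\mathcal S(f)\le f .$$

The iterates of $\mathcal S$ therefore decrease pointwise and keep the values $0$ and $1$ at the extrema of $f$. Since $V$ has finite dimension, they converge in $V$ to a function $e$ with $\mathcal S(e)=e$. □

### 4.2 The Metric Between the Extreme Sets

Let $N_0=e^{-1}(0)$ and $N_1=e^{-1}(1)$. At $x\in N_0$, put $Q=\frac12\operatorname{Hess}e$. The quadratic terms of $\|\nabla e\|^2=4e(1-e)$ give $Q^2=Q$. By (3),

$$e(\exp_xtv)=\|Qv\|^2\sin^2t .$$

Here $Q\ne0$, because $e$ is not constant. Thus $N_0$ is a totally geodesic submanifold of positive codimension, with tangent space $\ker Q$. The same applies to $N_1$, using $1-e$. At this stage, different components may have different dimensions.

On the dense open set $\Omega=M\setminus(N_0\cup N_1)$, write $e=\sin^2r$ with $0<r<\pi/2$. Then $\|\nabla r\|=1$. The integral curves of $\nabla r$ are exactly the geodesic segments of length $\pi/2$ that leave $N_0$ orthogonally, and they meet $N_1$ orthogonally. With $L=\{r=\pi/4\}$, it follows that

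$$\Omega=(0,\pi/2)\times L,\qquad g=dr^2+g_r .$$

These geodesics identify $L$ with the unit normal bundles of both $N_0$ and $N_1$. Let $\pi_0:L\to N_0$ and $\pi_1:L\to N_1$ be the projections. We call their fibers *$\alpha$-spheres* and *$\beta$-spheres*, respectively. Each carries the round metric of the unit sphere in its normal space. For $\xi\in T^*L$, let $\alpha(\xi)$ and $\beta(\xi)$ be the squared lengths of the restrictions of $\xi$ to the two spheres.

**Lemma 8** *Commuting Flows*
The quadratic form dual to $g_r$ is

$$h_r=\frac{\alpha}{\sin^2r}+\frac{\beta}{\cos^2r},\qquad\text{and}\qquad\{\alpha,\beta\}=0. \tag{8}$$

The restriction of $\pi_0$ to each $\beta$-sphere is a Riemannian submersion, and so is the restriction of $\pi_1$ to each $\alpha$-sphere.

*Proof.* Write $H=\frac12(p_r^2+h_r)$, where $p_r$ is the momentum conjugate to $r$. By (7), the function

$$K=D^2e+8H\left(e-\tfrac12\right)=-2\cos 2r\;h_r-\tfrac12\sin2r\;\partial_rh_r$$

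is conserved. Thus $p_r\,\partial_rK+\frac12\{K,h_r\}=0$, with the bracket taken on $T^*L$. Since $p_r$ is arbitrary,

$$\partial_rK=0,\qquad\{K,h_r\}=0 .$$

Integrating $\partial_r(\sin^22r\;h_r)=-2K\sin2r$ gives $\sin^22r\;h_r=K\cos2r+K_1$, with $K_1$ independent of $r$ and $\{K,K_1\}=0$. This proves (8) with $(K_1+K)/4$ and $(K_1-K)/4$ in place of $\alpha$ and $\beta$.

To identify these two forms, split $X\in TL$ into parts $X^h$ and $X^v$, using the normal connection of $N_0$. Since $N_0$ is totally geodesic, the corresponding Jacobi field has initial value $X^h$ and initial derivative $X^v$. As $r\to0$, therefore,

$$g_r(X,X)=(\|X^h\|^2+r^2\|X^v\|^2)(1+O(r^2)).$$

Dualizing gives $r^2h_r\to\alpha$. The other endpoint identifies $\beta$ in the same way.

If $\xi=\pi_0^*\zeta$, then $\alpha(\xi)=0$, and the same expansion gives $\beta(\xi)=\lim_{r\to0}h_r(\xi)=\|\zeta\|^2$. This is the assertion about $\pi_0$. The assertion about $\pi_1$ is symmetric. □

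### 4.3 Identification of the Manifold

We work on one component of $L$. Let $k$ and $l$ be the dimensions of the $\alpha$- and $\beta$-spheres. Put $\mathcal V=\ker d\pi_0\cap\ker d\pi_1$, and let $m$ be its rank, which is constant by Lemma 8. Let $\mathcal H_0$ be the orthogonal complement of $\mathcal V$ within the $\beta$-spheres, and $\mathcal H_1$ its orthogonal complement within the $\alpha$-spheres. Then

$$TL=\mathcal V\oplus\mathcal H_0\oplus\mathcal H_1,$$

and $d\pi_i$ maps $\mathcal H_i$ isometrically onto $TN_i$.

If $m=0$, then $(\pi_0,\pi_1)$ is a local diffeomorphism, and $N_0$ and $N_1$ are locally unit spheres. By (8), the metric is locally

$$dr^2+\sin^2r\;g_{S^k}+\cos^2r\;g_{S^l},$$

which has constant curvature $1$.

Assume from now on that $m\ge1$. We use the following theorem of Gromoll and Grove [12] and Wilking [13].

> A Riemannian submersion from a round sphere $S^k$ onto a manifold, with connected fibers of dimension $m$, $0<m<k$, is congruent to a Hopf fibration. In particular, $m\in\{1,3,7\}$, and $k=15$ if $m=7$.

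When $m<k$, we lift $\pi_1$, on an $\alpha$-sphere, to the universal cover of its image. The fibers are then connected, and the theorem applies. When $m=k$, the whole sphere is one leaf of $\mathcal V$. The same holds for the $\beta$-spheres. In all cases, each leaf $F$ of $\mathcal V$ is a great $m$-sphere in both of the spheres that contain it.

**Lemma 9** *Transport*
Lifting a curve in $N_0$ to $\mathcal H_0$ defines an isometry between $\alpha$-spheres that preserves $\pi_1$. The symmetric statement holds for curves in $N_1$, and the two transports commute.

*Proof.* Let $Y$ be a vector field on $N_0$, with lift $\tilde Y\in\mathcal H_0$. If $Y=\nabla\psi$, then

$$\xi(\tilde Y)=\tfrac12\{\psi\circ\pi_0,\beta\}.$$

Both $\psi\circ\pi_0$ and $\beta$ have zero bracket with $\alpha$. The Jacobi identity gives

$$\{\xi(\tilde Y),\alpha\}=0. \tag{9}$$

Every $Y$ is locally a combination of gradients whose coefficients are functions on $N_0$, so (9) holds for all $Y$.

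The flow of $\tilde Y$ therefore preserves $\alpha$. It also preserves $\pi_1$, because $\tilde Y$ is tangent to the $\beta$-spheres. An isometry between $\alpha$-spheres that preserves $\pi_1$ carries $\mathcal H_1$-lifts to $\mathcal H_1$-lifts. This proves the last assertion. □

**Lemma 10** *Common Fiber Metric*
The two unit round metrics on a leaf $F$ coincide.

*Proof.* The Hamiltonian flow of $\alpha/2$ restricts to the geodesic flow on each $\alpha$-sphere. It preserves the annihilator of $\mathcal H_0$, by (9). It preserves the annihilator of $\mathcal H_1$, because the leaves are totally geodesic in the $\alpha$-spheres. The flow of $\beta/2$ preserves both annihilators for the same reasons.

Over $F$, the annihilator of $\mathcal H_0\oplus\mathcal H_1$ is identified with $T^*F$. On it, the two flows are the geodesic flows of the two metrics on $F$, and they commute by (8). The bracket of the dual metrics $\alpha_F$ and $\beta_F$ is thus constant. It vanishes on the zero section, so it is zero.

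Let $\lambda$ be the maximum or the minimum of $\alpha_F/\beta_F$, attained at a covector with $\beta_F=1$. The ratio is conserved, so $d\alpha_F=\lambda\,d\beta_F$ along the whole orbit of this covector. Its orbit under $\beta_F/2$ has least period $2\pi$. Its orbit under $\alpha_F/2$ therefore has least period $2\pi/\lambda$.

But the latter orbit is a great circle traversed at speed $\sqrt\lambda$, with least period $2\pi/\sqrt\lambda$. Hence $\lambda=1$. □

Equation (8) now reads

$$g=dr^2+\cos^2r\;\pi_0^*g_{N_0}+\sin^2r\;\pi_1^*g_{N_1}+\sin^2r\cos^2r\;g_{\mathcal V}, \tag{10}$$

where $g_{\mathcal V}$ is the common metric on $\mathcal V$, extended by zero on $\mathcal H_0\oplus\mathcal H_1$. Three cases remain.

*Case $k=l=m$.* The metric is $dr^2+\frac14\sin^22r\;g_{S^m}$, which has constant curvature $4$.

*Case $l=m<k$, or $k=m<l$.* The component of $L$ is a single sphere with a Hopf fibration. Then (10) is the polar form of the standard metric of $\mathbb{CP}^d$, $\mathbb{HP}^d$ or $\mathbb{OP}^2$ about a point [15].

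*Case $m<k$ and $m<l$.* Fix a leaf $F$, and let $S_\alpha$ and $S_\beta$ be the spheres containing it. Transport $w\in F$ along the short geodesics from $\pi_0(F)$ to $y_0\in N_0$ and from $\pi_1(F)$ to $y_1\in N_1$. This gives coordinates $(y_0,y_1,w)$ near $F$.

By Lemma 9, the order of the transports is immaterial, $\alpha$ is independent of $y_0$, and $\beta$ is independent of $y_1$. The metric near $(0,\pi/2)\times F$ is thus determined by the two Hopf spheres $S_\alpha,S_\beta$ and the isometry that identifies their copies of $F$. We show that these data are determined by $(k,l,m)$, up to isomorphism.

The holonomy groups of the two Hopf fibrations act on $F$ by isometries. Each acts transitively, because brackets of horizontal fields span the vertical space of a Hopf fibration. By Lemma 9 the two groups commute, and so do their closures. A group of transformations that commutes with a transitive group acts freely. Hence $F$ is diffeomorphic to a compact Lie group. This excludes $m=7$.

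If $m=1$, every isometry of $F$ extends to an automorphism of the Hopf fibration of $S_\alpha$, using scalar multiplication and complex conjugation. All identifications are therefore equivalent.

If $m=3$, regard both copies of $F$ as the unit quaternions, with the fibers given by right multiplication. Each holonomy group then consists of the left translations. The elements $w\mapsto q_1wq_2$ of $SO(4)$ normalize this nonabelian group, so the identification cannot lie in $SO(4)$. All elements of $SO(4)$ extend to automorphisms of the Hopf fibration. The remaining identifications are therefore equivalent.

Finally, let $\mathbb K=\mathbb C$ or $\mathbb H$ have real dimension $m+1$, and write $k+1=a(m+1)$ and $l+1=b(m+1)$. On $\mathbb{KP}^{a+b-1}$, the function

$$e(x,y)=\frac{|x|^2}{|x|^2+|y|^2},\qquad x\in\mathbb K^a,\ y\in\mathbb K^b,$$

satisfies the conclusion of Lemma 7 and has the same values of $k$, $l$ and $m$. The preceding analysis applies to it as well, so the two metrics are locally isometric.

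In every case, each point of $\Omega$ has a neighborhood isometric to an open subset of a manifold in Definition 2. Since $\Omega$ is dense, the curvature tensor of $M$ is parallel. The universal cover of $M$ is a complete simply connected locally symmetric space, and is therefore that manifold.

### 4.4 Identification of the Cost

We may now assume that $M$ is one of the manifolds in Definition 2. Its Laplace eigenspaces $E_0,E_1,\dots$ are irreducible and pairwise inequivalent under the identity component of the isometry group. Along a geodesic from the pole, the zonal function in $E_j$ is a polynomial of degree exactly $j$. Its variable is $\cos t$ on the unit sphere and $\cos2t$ in the other cases [17].

The space $V$ is finite-dimensional and invariant, so it is a sum of eigenspaces. Equation (2) allows only the frequencies $0$ and $2$. Hence $V\subseteq E_0\oplus E_2$ on the unit sphere, and $V\subseteq E_0\oplus E_1$ otherwise.

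The functions in Definition 2 form an invariant subspace of $V$ that properly contains the constants. They therefore exhaust $V$. This completes the proof of Theorem 6. □

We can now answer the first question of the introduction.

**Theorem 11** *Classification*
Let $M$ be a compact connected real-analytic Riemannian manifold of dimension at least two. Let $f$ be analytic and nonconstant, and let $R$ be radial. The following are equivalent.

1. For some $\Delta>0$, the ratio $\rho_x(s)$ is bounded below over all $x$ and all $\|s\|<\Delta$ where it is defined.
2. For some $c,\Delta>0$, we have $\rho_x(s)=1/(1+c\|s\|^2)$ for all $x$ and all $\|s\|<\Delta$ where it is defined.
3. After scaling the metric, $\tau=\arctan$ near $0$, and the universal cover of $M$, with the lift of $f$, is a Rayleigh pair.

*Proof.* Theorems 5 and 6 show that 1 implies 3. Equation (3) shows that 3 implies 2, and 2 clearly implies 1. □

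Analyticity can be dropped if the ratio is assumed to depend only on the step length. In fact it suffices that $\rho_x(rv)=1-br^2+o(r^2)$, with one constant $b$, for all unit $v$ with $df(v)\ne0$. Comparing cubic terms gives

$$u'''=-(6b+\tau'''(0))\,u'.$$

This identity extends by continuity to the closure of the regular set, and it is trivial where $f$ is locally constant. The coefficient $6b+\tau'''(0)$ is positive because $f$ is bounded and nonconstant. Theorem 6 therefore applies after scaling.

## 5 General Retractions

In practice, one retraction serves a whole family of costs, such as all matrices $A$. For such families, the assumption that $R$ is radial can be relaxed.

Let $M\subset\mathbb R^N$ be a submanifold, and consider the linear costs $\langle a,\cdot\rangle$. Fix $v\neq0$ and put $c(t)=R_x(tv)$. The actual and predicted changes are the inner products of $a$ with $c(t)-x$ and with $tv+\frac12t^2c''(0)$. If these changes never have opposite signs for small $t>0$, whatever the vector $a$, then

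$$c(t)-x=\rho(t)\left(tv+\tfrac12t^2c''(0)\right),\qquad\rho(t)=1-bt^2+O(t^3), \tag{11}$$

for some $b$ depending on $(x,v)$. The expansion of $\rho$ follows from Taylor's theorem.

### 5.1 Embedded Manifolds

Give $M$ the induced metric, with second fundamental form $\mathrm{II}$ and shape operators $A_\eta$. A retraction is of second order if $c''(0)=\mathrm{II}(v,v)$ for all $(x,v)$. Its Newton model is then the one built from the Riemannian Hessian.

**Theorem 12** *Linear Costs*
Let $M\subset\mathbb R^N$ be a compact connected smooth submanifold of dimension at least two, and let $R$ be a second-order retraction. Suppose that for each $x$ there is a neighborhood of $0\in T_xM$ on which no linear cost has a negative ratio. Then, after a dilation, every linear cost lifts to a Rayleigh pair on the universal cover of $M$.

*Proof.* Write $M$ near $x$ as the graph of $\frac12\mathrm{II}(z,z)+\varphi_3(z)+\varphi_4(z)+O(\|z\|^5)$ over $T_xM$, where $\varphi_j$ is homogeneous of degree $j$. For a unit vector $v$, equation (11) gives

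$$\varphi_3(v)=0,\qquad\varphi_4(v)=\tfrac12b\,\mathrm{II}(v,v).$$

Since $\varphi_3(v)=\frac16(\nabla\mathrm{II})(v,v,v)$, the Codazzi equation implies $\nabla\mathrm{II}=0$.

Put $W=A_{\mathrm{II}(v,v)}$. The geodesic $\gamma$ with velocity $v$ then has

$$\gamma''(0)=\mathrm{II}(v,v),\qquad\gamma'''(0)=-Wv,\qquad\gamma''''(0)=-\mathrm{II}(v,Wv).$$

Substitution in the graph gives $\varphi_4(v)=\frac18\mathrm{II}(v,Wv)$. Thus $y=Wv-4bv$ satisfies $\mathrm{II}(v,y)=0$.

Let $\mathcal R$ and $\mathcal R^\perp$ be the tangent and normal curvature tensors. Because $\mathrm{II}$ is parallel,

$$\mathcal R^\perp(X,Y)\,\mathrm{II}(v,v)=2\,\mathrm{II}(\mathcal R(X,Y)v,v).$$

Pairing with $\mathrm{II}(v,v)$ gives $\langle\mathcal R(X,Y)v,Wv\rangle=0$ for all $X,Y$. Hence $\mathcal R(v,y)=0$, and the displayed identity then gives $\mathcal R^\perp(v,y)\,\mathrm{II}(v,v)=0$.

The Gauss equation now yields $Wy=0$. The Ricci equation then yields $\langle A_\eta Wv,y\rangle=0$ for every normal vector $\eta$. Also $\langle A_\eta v,y\rangle=0$, because $\mathrm{II}(v,y)=0$. Together these give

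$$\langle A_\eta y,y\rangle=0 .$$

At a point of $M$ farthest from the origin, some $A_\eta$ is definite, so $y=0$ for every $v$. Since $Wv$ is a quarter of the gradient of $\|\mathrm{II}(v,v)\|^2$, that function is a positive constant on the unit sphere. Dilate $M$ so that the constant is $4$. Then $Wv=4v$ at this point, and hence everywhere, because $\mathrm{II}$ is parallel.

Every geodesic thus satisfies $\gamma'''=-4\gamma'$, and Theorem 6 applies to the linear costs. □

The last step can also be obtained from [9, 10].

### 5.2 The Block Problem

After a change of variables we may take $B=I$. The block Rayleigh quotient is then $\operatorname{trace}(AP)$, on the manifold of orthogonal projectors $P$ of rank $p$. Here no condition on the form of the retraction is needed.

**Theorem 13** *No Block Formula*
Let $2\le p\le n-2$, and fix any retraction on this manifold. At every point there are arbitrarily short steps for which, with a suitable symmetric $A$, the Newton model predicts a decrease while $\operatorname{trace}(AP)$ increases. In particular, the ratio depends on $A$.

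*Proof.* Take the base point to be $\operatorname{diag}(I_p,0)$. A projector

$$P=\begin{pmatrix}I-X&Z^T\\Z&Y\end{pmatrix}$$

satisfies $X-X^2=Z^TZ$ and $Y-Y^2=ZZ^T$. Consider the tangent vector with lower left block $S$, whose only nonzero entries are $S_{11}=1$ and $S_{22}=2$.

If the first assertion fails, or if the ratio is independent of $A$, then (11) holds in this direction. For some matrix $T$,

$$Z=\rho\,(tS+t^2T),\qquad X=\rho t^2S^TS,\qquad Y=\rho t^2SS^T .$$

The first projector equation becomes

$$S^TS-\rho t^2(S^TS)^2=\rho\,(S+tT)^T(S+tT), \tag{12}$$

and the second is analogous.

The terms of order $t$ give $S^TT+T^TS=0$ and $ST^T+TS^T=0$. These imply $T_{11}=T_{22}=0$ and $T_{12}+2T_{21}=T_{21}+2T_{12}=0$. They also imply $T_{ij}=0$ for $i>2$ and $j\le2$. So the first two columns of $T$ vanish.

The terms of order $t^2$ in (12) give $b\,S^TS=(S^TS)^2+T^TT$. The first diagonal entry requires $b=1$, and the second requires $b=4$. This is a contradiction. □

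A formula does survive on special steps. With the retraction of [1], if all nonzero singular values of $S$ equal $\sigma$, then $(I+S^TS)^{-1}S^T=S^T/(1+\sigma^2)$. The trace identity of [1, Section 2] then gives $\rho=1/(1+\sigma^2)$.

## 6 Examples

The following examples show that three of the hypotheses cannot be removed.

*Analyticity in Theorem 11.* On a flat torus with the exponential map, take $f(x)=\phi(x_1)$. Choose $\phi$ to be a smooth periodic Morse function that is exactly quadratic near each critical point. For short steps, $\rho=1$ near the critical set and $\rho=1+O(s_1^2)$ elsewhere. The ratio is bounded below, but the torus is not covered by a manifold in Definition 2.

*Compactness in Theorem 11.* Quadratic functions on $\mathbb R^d$ have $\rho\equiv1$, and there are curved examples too. Give the plane the complete analytic metric $dr^2+r^2(1+r^2)^{-1}d\theta^2$. Along a geodesic of angular momentum $j$, we have $(r^2)''=2(1-j^2)$. So $f=r^2$ has $\rho\equiv1$ for the exponential map.

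*Completeness in Theorem 6.* For positive constants $a\ne b$, consider

$$dr^2+\left(\frac a{\sin^2r}+\frac b{\cos^2r}\right)^{-1}d\theta^2,\qquad0<r<\pi/2 .$$

The calculation in Lemma 8 shows that $\sin^2r$ satisfies (2). The curvature tends to $1+3b/a$ at one end and to $1+3a/b$ at the other. The surface is not locally symmetric, so Theorem 6 has no purely local version.

## 7 Conclusion

For nonconstant analytic costs on compact manifolds of dimension at least two, with radial retractions, the identity behind IRTR characterizes the eigenvalue problems of Definition 2 up to coverings. Even a lower bound on the ratio over all short steps forces this identity. For block sizes $2\le p\le n-2$, no retraction independent of $A$ makes the ratio independent of $A$.

These results concern all short steps, including those whose predicted change is positive or nearly zero. They do not prevent the use of IRTR on other problems when $\rho$ is evaluated explicitly, as in [3]. Nor do they exclude bounds that hold only on the steps produced by a particular inner iteration. We have not classified the noncompact examples or the general retractions that are not of second order.

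## References

1. Baker, C.G., Absil, P.-A., Gallivan, K.A.: An implicit Riemannian trust-region method for the symmetric generalized eigenproblem. In: Computational Science, ICCS 2006. Volume 3991 of Lecture Notes in Computer Science, Springer (2006) 210–217
2. Absil, P.-A., Baker, C.G., Gallivan, K.A.: Trust-region methods on Riemannian manifolds. Found. Comput. Math. **7** (2007) 303–330
3. Baker, C.G., Absil, P.-A., Gallivan, K.A.: An implicit trust-region method on Riemannian manifolds. IMA J. Numer. Anal. **28** (2008) 665–689
4. Obata, M.: Certain conditions for a Riemannian manifold to be isometric with a sphere. J. Math. Soc. Japan **14** (1962) 333–340
5. Tanno, S.: Some differential equations on Riemannian manifolds. J. Math. Soc. Japan **30** (1978) 509–531
6. Gallot, S.: Équations différentielles caractéristiques de la sphère. Ann. Sci. École Norm. Sup. **12** (1979) 235–267
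7. Blair, D.E.: On the characterization of complex projective space by differential equations. J. Math. Soc. Japan **27** (1975) 9–19
8. Ranjan, A., Santhanam, G.: A generalization of Obata's theorem. J. Geom. Anal. **7** (1997) 357–375
9. Little, J.A.: Manifolds with planar geodesics. J. Differential Geom. **11** (1976) 265–285
10. Sakamoto, K.: Planar geodesic immersions. Tôhoku Math. J. **29** (1977) 25–56
11. Gromoll, D., Grove, K.: A generalization of Berger's rigidity theorem for positively curved manifolds. Ann. Sci. École Norm. Sup. **20** (1987) 227–239
12. Gromoll, D., Grove, K.: The low-dimensional metric foliations of Euclidean spheres. J. Differential Geom. **28** (1988) 143–156
13. Wilking, B.: Index parity of closed geodesics and rigidity of Hopf fibrations. Invent. Math. **144** (2001) 281–295
14. Mendes, R.A.E., Radeschi, M.: Singular Riemannian foliations and their quadratic basic polynomials. Transform. Groups **25** (2020) 251–277
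15. Besse, A.L.: Manifolds All of Whose Geodesics Are Closed. Springer, Berlin (1978)
16. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
17. Helgason, S.: Groups and Geometric Analysis. Academic Press, Orlando (1984)
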